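\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{The Order of Updates Matters:\\ Learning Higher-Order Markov Random Fields\\ from the Systematic Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Higher-order Markov random fields (MRFs) are believed to be hard to learn from independent samples, because they encode sparse parity with noise. Gaitonde, Moitra, and Mossel showed that dynamics remove this obstacle: one Glauber trajectory reveals the graph of a bounded-degree MRF of any fixed order in $O(n^2\log n)$ time. Glauber dynamics chooses each site at random. We ask what happens under the \emph{systematic scan}, the common form of the Gibbs sampler in which the same updates are made in a fixed cyclic order.

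We show that the computational advantage can disappear. For every $m$ we construct a binary MRF, with bounded interactions and no isolated site, in which \emph{the entire trajectories of any $m$ sites are exactly independent} under the stationary scan. It follows that no statistical query algorithm learns bounded-degree MRFs from the scan with a polynomial exponent independent of the model parameters. Both the fixed order and strong interactions are needed for this. If the degree is $d$ and the width is at most $c/d^2$, we recover the graph from the systematic scan in $O(n^2\log n)$ time, whatever the order of the MRF. If the sites are reshuffled before every sweep, we do so at every temperature.
\end{abstract}

\newpage
\tableofcontents
\newpage
\setcounter{page}{1}

\section{Introduction}

A Markov random field (MRF) on $\{-1,1\}^n$ is a distribution $\mu(\bm{x})\propto\exp(\psi(\bm{x}))$, where the Hamiltonian $\psi$ is a multilinear polynomial. The degree $k$ of $\psi$ is the \emph{order} of the field. Two sites are adjacent in its \emph{dependency graph} $G$ if they occur in a common monomial. Recovering $G$ from data is a basic task in high-dimensional statistics. From independent samples it can be done in time $n^{O(k)}$~\cite{KM17,HKM17}. An exponent that grows with $k$ is thought to be unavoidable, since a single monomial already encodes sparse parity with noise~\cite{BGS14,KM17}.

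Gaitonde, Moitra, and Mossel~\cite{GMM25a} found that this barrier vanishes when the data are a trajectory of the Glauber dynamics, which repeatedly resamples a random site given the others. For bounded-degree MRFs of any fixed order, they recover $G$ in $O(n^2\log n)$ time. To test a pair of sites $i,j$, their algorithm waits for the updates $iijii$ to occur in a period so short that the neighboring sites are unlikely to move.

Such coincidences are supplied by the random choice of sites. In practice the Gibbs sampler is often run as a \emph{systematic scan}, which updates $1,2,\ldots,n$ and then starts again. This trajectory is just as correlated in time, and the learner still sees every update. But between two updates of $i$, every neighbor of $i$ is resampled. This leads to our question:

\begin{quote}
\emph{Is it the dynamics that make higher-order MRFs easy to learn, or is it the randomness in the order of the updates?}
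\end{quote}

There are good reasons to expect that the order is immaterial. The two samplers have polynomially related mixing times~\cite{GM24b}. Logistic regression learns Ising models from either one with essentially the same guarantee~\cite{GM24a}. A planted noisy parity, the hard instance for independent samples, is easy to find from a systematic scan (see Section~\ref{sec:overview}).

We show that the order nevertheless decides the complexity of learning. There are rapidly mixing MRFs of bounded degree that are learnable in nearly quadratic time from Glauber dynamics, and for which statistical query algorithms need an arbitrarily large power of $n$ under the systematic scan. We also show that this cannot happen at high temperature. So under the scan, the exponent depends on the temperature. This differs from independent samples, where weak parities are already hard, and from Glauber dynamics, where every temperature is easy.

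\subsection{Our Results}

We work with the $(k,d,\alpha,\lambda)$-MRFs of~\cite{GMM25a}. Here $k$ bounds the order, $d$ bounds the degree of $G$, $\alpha$ is a lower bound on the strength of an edge, and $\lambda$ is the width (see Assumption~\ref{ass:mrf}). Our main result is a field that hides all of its interactions from anyone who watches a bounded number of sites.

\begin{theorem}[Theorem~\ref{thm:gadget}, informal]
\label{thm:intro-gadget}
For every $m$ there is an MRF on finitely many binary sites, none of them isolated, such that in the stationary systematic scan the trajectories of any $m$ sites are independent copies of one two-state Markov chain.
\end{theorem}

The independence is exact and holds for the whole infinite trajectory. All configurations have positive probability. This field plays the role for the scan that a parity plays for independent samples. By hiding many copies of it among $n$ sites, we obtain a lower bound in the statistical query (SQ) model, in which the learner may estimate the mean of any bounded function of a window of the trajectory.

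\begin{theorem}[Theorem~\ref{thm:sq}, informal]
\label{thm:intro-sq}
For every $C$ there are constants $k,d,\alpha,\lambda,c>0$ and a distribution over $(k,d,\alpha,\lambda)$-MRFs on $n$ sites with the following property. An algorithm that makes $n^C$ statistical queries of tolerance $n^{-C}$ about $c\log n$ consecutive sweeps of the systematic scan finds an edge of $G$ with probability only $O(1/n)$.
\end{theorem}

On these same fields, the algorithm of~\cite{GMM25a} takes $O(n^2\log n)$ time given Glauber dynamics. That algorithm also recovers the edges among any set of observed sites when the others are hidden. In our family, the trajectory of any $m$ observed sites has a law that does not depend on $G$, so this guarantee fails for the scan regardless of computation.

The next two results show that the lower bound needs both strong interactions and a fixed order.

\begin{theorem}[Theorem~\ref{thm:high}, informal]
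\label{thm:intro-high}
There is an absolute constant $c>0$ such that if $\lambda\le c/d^2$, then $G$ can be recovered with high probability from $O_{d,\alpha}(\log n)$ sweeps of the systematic scan in time $O_{d,\alpha}(n^2\log n)$.
\end{theorem}

\begin{theorem}[Theorem~\ref{thm:shuffle}, informal]
If each sweep uses a fresh uniformly random order, then for every $\lambda$, the graph $G$ can be recovered with high probability from $O_{d,\alpha,\lambda}(\log n)$ sweeps in time $O_{d,\alpha,\lambda}(n^2\log n)$.
\end{theorem}

Both algorithms work from an arbitrary initial configuration. The condition in Theorem~\ref{thm:intro-high} does not involve $\alpha$, so very weak edges may sit next to much stronger ones. It also includes weak noisy parities, which are hard from independent samples.

Theorem~\ref{thm:intro-sq} has two limitations. It is an unconditional bound for SQ algorithms, like the standard evidence for the hardness of noisy parity~\cite{Kea98,BFJ94}, and we do not give a reduction from that problem. Also, our $k$ is at least exponential in $C$. We prove that the exponent is unbounded, but not that it is linear in $k$.

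\subsection{Other Related Work}

\noindent\textbf{Learning MRFs from Dynamics.} Bresler, Gamarnik, and Shah~\cite{BGS18} introduced structure learning from Glauber dynamics for the Ising model. The closest work to ours is~\cite{GMM25a}. Later papers treat Ising models when only the changes of the spins are seen~\cite{GMM25b}, and Gaussian models without mixing assumptions~\cite{SWMM26,TD26}. All of these use random update times. Gaitonde and Mossel~\cite{GM24a} analyze logistic regression for Ising models under a class of schedules that includes the systematic scan. At order $k$, regression has $n^{k-1}$ features per site. We know of no earlier work on whether the scan permits anything faster.

\medskip
\noindent\textbf{Systematic and Random Scans.} The effect of the update order on \emph{sampling} has a long history. It can change mixing times by polynomial factors~\cite{HDMR16}, but the two samplers are always polynomially equivalent~\cite{GM24b}. Under Dobrushin-type conditions both mix rapidly~\cite{DGJ08}, and we use the simplest such argument in Section~\ref{sec:high}. Our hard instances have components of bounded size and mix in $O(\log n)$ sweeps, so slow mixing plays no part in the lower bound.

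\medskip
\noindent\textbf{Learning Functions from Walks.} Bshouty, Mossel, O'Donnell, and Servedio~\cite{BMOS05} showed how to estimate sums of squared Fourier coefficients from labels along a random walk on the hypercube. Roch~\cite{Roc07} observed that a \emph{cyclic} walk lets one find heavy coefficients by the prefix search of~\cite{GL89,KM93}. Our high-temperature algorithm borrows that idea. In our setting there are no labels, and the unknown function drives the walk. Theorem~\ref{thm:intro-sq} shows that this feedback can defeat the search.

\section{Technical Overview}
\label{sec:overview}

\noindent\textbf{Why Parities Are Easy.} The \emph{flip sign} $F_j$ of an update $j$ is the product of the old and new values of the updated site. Suppose that $\psi=\beta w$, where $w$ takes values in $\{-1,1\}$, and let $\theta=\tanh\beta$. Call an update a \emph{touch} if flipping the site would change $w$. An update that is not a touch is a fair coin. A touch resamples $w$ with mean $\theta$, and its flip sign is the product of the old and new values of $w$.

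If $w$ is a parity, every update of one of its sites is a touch. Two successive touches share a value of $w$, so $\E[F_iF_j]=\theta^2$ while $\E[F_i]\E[F_j]=\theta^4$. These pairwise correlations trace out the parity.

\medskip
\noindent\textbf{Cancelling the Correlations.} For a general function $w$, the set of touches is random. Pretend for now that it is drawn by an outside source. For a set $A$ of updates, the product of the flip signs telescopes, and
\begin{equation}
\label{eq:overview}
\E\Big[\prod_{j\in A}F_j\Big]=\theta^{2|A|}\,\E\Big[\one[\text{all of $A$ are touches}]\cdot\theta^{-2\,\mathsf{links}}\Big].
\end{equation}
Here $\mathsf{links}$ counts the consecutive pairs in $A$ that have no touch between them. When $\theta=1$, independent touches give independent flips. When $\theta<1$, each link adds positive correlation, and we cancel it by making the touches slightly repulsive. If every long enough interval contains a touch, links have bounded length. Independence of $m$ sites then reduces to finitely many equations, which we can solve for $\theta$ near $1$.

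\medskip
\noindent\textbf{Generating the Randomness Internally.} There is no outside source, since the touches are determined by the configuration. We therefore let one part of the scan generate random bits that control a later part. The parity of a long segment of sites serves as such a bit, because one unobserved fair coin in the segment makes it exactly uniform.

This causes two difficulties. First, flipping a site now changes a control bit, which can itself change $w$. So we cannot simply prescribe which updates are touches. We pass the parities through majority gates and add a random pad. The disturbance then becomes a fixed, invertible noise channel, which we undo in advance. Second, a bounded number of fair bits produces only dyadic probabilities. Rounding is not allowed, because any nonzero constant correlation is detectable in $O(\log n)$ sweeps. We first find an exact dyadic solution with signed probabilities, and then move it along a polynomial curve of solutions until it is positive.

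\medskip
\noindent\textbf{From Independence to Hardness.} A site with a neighbor tends to keep its value, so one copy of our field cannot be hidden among free spins. We partition all $n$ sites into copies. The usual second moment argument for SQ bounds is then unavailable in its direct form, since the likelihood ratio has exponentially large norm. Instead we switch the copies on gradually. A query barely changes while many copies are still off, and we extrapolate over the short remaining interval.

\medskip
\noindent\textbf{The High-Temperature Algorithm.} Given a known subgraph of $G$, we subtract from each spin its best prediction from its known neighbors. We then correlate the residual of $i$ just \emph{before} its update with the residual of $j$ just \emph{after} its update. Reversibility of a single update makes this statistic exactly bilinear in the unexplained parts of the two conditional means. Its main term is a sum of squared coefficients, and its error is small relative to the strongest interaction not yet found. So we can recover the edges from strongest to weakest.

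\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\ldots,n\}$. A real number is \emph{dyadic} if it lies in $\Z[1/2]$, and a signed measure is dyadic if all its weights are. For a signed measure $\pi$ and a function $\Phi$, we write $\pi(\Phi)=\sum_{\bm a}\pi(\bm a)\Phi(\bm a)$.

\subsection{Markov Random Fields}

We expand functions on $\{-1,1\}^n$ as $\psi(\bm x)=\sum_S\widehat\psi(S)\bm x^S$, where $\bm x^S=\prod_{i\in S}x_i$, and set $\|\psi\|_2^2=\sum_S\widehat\psi(S)^2$. We write $i\sim j$ if $\partial_i\partial_j\psi\not\equiv0$. The neighborhood of $i$ is $\N(i)$, and $\N[i]=\N(i)\cup\{i\}$.

\begin{assumption}[$(k,d,\alpha,\lambda)$-MRFs~\cite{GMM25a}]
\label{ass:mrf}
The Hamiltonian $\psi$ has degree at most $k$. Every site $i$ has $|\N(i)|\le d$ and $\sum_{S\ni i}|\widehat\psi(S)|\le\lambda$. Every edge lies in a maximal monomial $S$ with $|\widehat\psi(S)|\ge\alpha$.
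\end{assumption}

We assume $d\ge1$ and $\alpha\le\lambda$, since otherwise there are no edges. Any fixed Hamiltonian on $K$ sites satisfies Assumption~\ref{ass:mrf} with $k=d=K$ and some $\alpha,\lambda>0$. A sum of copies on disjoint sets of sites satisfies it with the same parameters.

\subsection{The Systematic Scan}

An \emph{update} of site $i$ replaces $X_i$ by a fresh sign with mean $\tanh(\partial_i\psi(X))$. A \emph{sweep} updates $1,\ldots,n$ in this order, and $X^t$ is the configuration after sweep $t$. The sequence $(X^t)$ determines the outcome of every update. Each update preserves $\mu$, and the chain $(X^t)$ is irreducible and aperiodic. The scan is \emph{stationary} if $X^0\sim\mu$. In that case we may extend it to all $t\in\Z$. The following is immediate from $|\partial_i\psi|\le\lambda$.

\begin{fact}
\label{fact:bias}
Given the past, an update produces each sign with probability at least $\max\{e^{-2\lambda},1-\lambda\}/2$. In particular, if $\lambda<1$, the outcomes of any $s$ specified updates have a density between $(1-\lambda)^s$ and $(1+\lambda)^s$ with respect to the uniform distribution.
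\end{fact}

\subsection{Statistical Queries}

We apply the model of~\cite{Kea98,FGRVX17} to windows of the trajectory.

\begin{definition}
A \emph{statistical query} on $T$ sweeps with tolerance $\varepsilon$ is a function $\varphi:(\{-1,1\}^n)^{T+1}\to[-1,1]$. The oracle may answer with any number within $\varepsilon$ of $\E[\varphi(X^0,\ldots,X^T)]$, where the scan is stationary. Queries may be chosen adaptively and at random.
\end{definition}

A query may read all $n$ sites and need not be efficiently computable. The test of~\cite{GMM25a} and both of our algorithms use their data only by averaging bounded functions over windows with $O(1)$ updates per site.

\section{A Field with Independent Trajectories}
\label{sec:gadget}

In this section we prove our main result.

\begin{theorem}
\label{thm:gadget}
For every $m\ge2$ there are $K\in\mathbb N$, $\rho\in(0,1)$, $\beta\in(0,\infty)$, and a Hamiltonian $\psi:\{-1,1\}^K\to\{-\beta,\beta\}$ with the following property. In the stationary systematic scan, the trajectories $(X_j^t)_{t\ge0}$ of any $m$ sites are mutually independent. Each starts from a uniform sign and flips independently in each sweep with probability $(1-\rho)/2$. Moreover, every site has a neighbor.
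\end{theorem}

Section~\ref{sec:patterns} states the equations that the touches must satisfy, and Section~\ref{sec:solve} solves them. Section~\ref{sec:hamiltonian} defines the Hamiltonian, and Section~\ref{sec:analysis} analyzes its scan. We fix $m\ge2$ throughout.

\subsection{Touch Patterns}
\label{sec:patterns}

Let $P=2^{m+1}$ and $R=3(m+1)P$. Divide $\Z$ into \emph{cells} $(gR,(g+1)R]$. Divide each cell into three equal \emph{segments}, and each segment into $m+1$ \emph{pieces} of length $P$. Let $\Omega\subseteq\{0,1\}^R$ be the set of patterns on a cell that are nonconstant on every piece. Such a pattern has at least $m+1$ zeros and $m+1$ ones in every segment. We identify a pattern $\bm a$ with its set of ones, which we call \emph{touches}.

For a finite set $A\subseteq\Z$, a \emph{link} of $A$ in $\bm a$ is a pair of consecutive elements of $A$ with no touch strictly between them. For a parameter $\tau\ge1$, define
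\begin{equation*}
\Phi_A(\bm a)=\one[A\subseteq\bm a]\cdot\tau^{\#\{\text{links of $A$ in $\bm a$}\}}.
\end{equation*}
This is the function in~\eqref{eq:overview}, with $\tau=\theta^{-2}$.

We describe the law of a random pattern by an expansion over intervals, as for Boolean cumulants~\cite{SW97}. Let $\mathcal V$ be the space of signed measures on $\Omega$ of total mass zero. Fix a power of two $Q\ge m^2$.

\begin{definition}[Systems]
A \emph{system} is a tuple $\kappa=(\kappa_1,\ldots,\kappa_m)$, where $\kappa_1$ is a signed measure on $\Omega$ of mass one and $\kappa_\ell\in\mathcal V^{\otimes\ell}$ for $\ell\ge2$. For $\ell\le m$, it defines a signed measure on $\Omega^\ell$ by summing over the compositions of $\ell$:
\begin{equation*}
\pi^\kappa_\ell=\sum_{\ell_1+\cdots+\ell_s=\ell}\kappa_{\ell_1}\otimes\cdots\otimes\kappa_{\ell_s}.
\end{equation*}
The system is \emph{positive} if $\kappa_1$ and all the measures $\kappa_1^{\otimes\ell}+Q^\ell\kappa_\ell$, $2\le\ell\le m$, have strictly positive weights.
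\end{definition}

\begin{lemma}
\label{lem:realize}
Let $\kappa$ be a positive dyadic system. There are $b\in\mathbb N$ and a map $\mathsf{Gen}:(\F_2^b)^m\to\Omega$ with the following property. Let $(\zeta_g)_{g\in\Z}$ be independent and uniform in $\F_2^b$. Let $J$ be a finite set of cells whose maximal intervals have lengths $\ell_1,\ldots,\ell_s\le m$. Then $(\mathsf{Gen}(\zeta_{g-m+1},\ldots,\zeta_g))_{g\in J}$ has law $\pi^\kappa_{\ell_1}\otimes\cdots\otimes\pi^\kappa_{\ell_s}$.
\end{lemma}

\begin{proof}
For each interval $I$ of cells with $2\le|I|\le m$, draw a pattern on $I$ from $\kappa_1^{\otimes|I|}+Q^{|I|}\kappa_{|I|}$. A cell lies in at most $m^2$ such intervals. It selects each of them with probability $1/Q$ and copies its own part of the selected pattern. With the remaining probability it uses a private sample from $\kappa_1$. All draws and selections are independent.

The pattern drawn for $I$ has a product marginal, with factors $\kappa_1$, on every proper subset of $I$. So, given the selections, the term $Q^{|I|}\kappa_{|I|}$ appears in the law on $J$ exactly when $I\subseteq J$ and all cells of $I$ select $I$. This event has probability $Q^{-|I|}$. The events are independent for disjoint intervals and incompatible for overlapping ones. Averaging gives the stated law.

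All probabilities are dyadic, so finitely many fair bits $\zeta_g$ generate the selection of $g$, its private sample, and the patterns of the intervals that begin at $g$.
\end{proof}

Let $\mathcal A_\ell$ be the family of sets $A\subseteq[\ell R]$ with $|A|\le m$ that meet all $\ell$ cells. For $p\in\mathbb R$, we call $(p,\kappa)$ a \emph{solution} if
\begin{equation}
\label{eq:solution}
\pi^\kappa_\ell(\Phi_A)=p^{|A|}\qquad\text{for all $\ell\le m$ and $A\in\mathcal A_\ell$.}
\end{equation}

Finally, we define the noise channel that will arise in the scan. Let $\mathsf U$ act on signed measures on $\Omega$ by complementing each of the three segments independently with probability $1/2$. Let $\mathsf C=(\mathsf I+\mathsf U)/2$. Since $\mathsf U^2=\mathsf U$, we have $\mathsf C^{-1}=2\mathsf I-\mathsf U$. Both $\mathsf C$ and $\mathsf C^{-1}$ preserve total mass and dyadic weights. We let them act on systems by acting on every cell.

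\subsection{An Exact Dyadic Solution}
\label{sec:solve}

\begin{proposition}
\label{prop:solution}
There are a dyadic $\tau>1$, a number $p\in(0,1)$, and a dyadic system $\kappa$ such that $(p,\kappa)$ is a solution and $\mathsf C^{-1}\kappa$ is positive.
\end{proposition}

We first ignore positivity and find a solution without performing any division.

\begin{lemma}
\label{lem:signed}
For every dyadic $\tau$ there is a dyadic system $\kappa^*$ such that $(0,\kappa^*)$ is a solution.
\end{lemma}

\begin{proof}
For $0\le r\le m$, let $\Lambda_r=2^{m+1-r}\Z$. We construct by induction on $r$ a dyadic system $\kappa$, supported on patterns contained in $\Lambda_r$, such that $\pi^\kappa_\ell(\Phi_A)=0$ for all $\ell\le m$ and all $A\in\mathcal A_\ell$ with $|A|\le r$. For $r=0$, let $\kappa_1$ be the point mass at $\Lambda_0\cap[R]$, and let the other $\kappa_\ell$ be zero.

Suppose $\kappa$ has been constructed for $r-1$. Let $\Delta=2^{m+1-r}$, and let $Z=\Lambda_r\setminus\Lambda_{r-1}$ be the set of odd multiples of $\Delta$. For $A\in\mathcal A_\ell$ with $|A|=r$ and $A\subseteq\Lambda_{r-1}$, define
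\begin{equation*}
D_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\big[\text{point mass at }B\cup(Z\cap[\ell R])\big].
\end{equation*}
Every piece contains an element of $Z$, which is a touch, and an odd integer, which is not. So $D_A$ is supported on $\Omega^\ell$. It is a tensor product over the cells, and each factor has mass zero because $A$ meets each cell. Hence $D_A\in\mathcal V^{\otimes\ell}$.

Now translate $D_A$ and $A$ to any $\ell$ consecutive cells among $\ell'$ cells, and fix arbitrary patterns on the other cells. Let $A'\in\mathcal A_{\ell'}$ have $|A'|\le r$. We claim that the integral of $\Phi_{A'}$ equals $\one[A'=A]$. If $A'=A$, only $B=A$ contributes. It contributes $1$, because $Z$ separates the elements of $A$ and there are no links.

Conversely, suppose the integral is nonzero. Then for each $j\in A$, toggling $j$ changes $\Phi_{A'}$ for some $B$. If $j\notin A'$, this requires the nearest touches on both sides of $j$ to lie in $A'$. The nearest touch on the left is $j-\Delta\in Z$. Hence
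\begin{equation*}
A'\supseteq(A\cap A')\cup\{j-\Delta:j\in A\setminus A'\}.
\end{equation*}
The right side has $r$ elements, so equality holds. Suppose that $A\setminus A'$ is nonempty, and let $j$ be its largest element. The nearest touch $j'$ to the right of $j$ lies in $A'$, and therefore in $A\cap A'$. But then $j'-\Delta$ is a touch strictly between $j$ and $j'$, a contradiction. So $A'=A$, which proves the claim.

For all $\ell$ at once, replace $\kappa_\ell$ by $\kappa_\ell-\sum_A\pi^\kappa_\ell(\Phi_A)D_A$, where the sum is over the sets $A\in\mathcal A_\ell$ considered above. The new system is dyadic and supported in $\Lambda_r$. Expand the new value of $\pi_{\ell'}(\Phi_{A'})$ for $|A'|\le r$. Since $A'$ meets all $\ell'$ cells, the claim shows that every term in which some $D_A$ appears with another tensor factor is zero. So the value becomes zero if $|A'|=r$ and $A'\subseteq\Lambda_{r-1}$, and is unchanged otherwise. In the other cases it was already zero, by induction if $|A'|<r$ and by the support condition if $A'\not\subseteq\Lambda_{r-1}$.
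\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solution}]
\emph{A positive solution at $\tau=1$.} On one piece, consider the probability distribution
\begin{equation*}
\mathsf u_0(\bm a)=2^{-P}\Bigg(1-\binom{P}{2m+2}^{-1}\sum_{|S|=2m+2}(-1)^{|\bm a\cap S|}\Bigg).
\end{equation*}
Since $2m+2$ is even and less than $P$, it vanishes exactly on the two constant patterns. It is invariant under complementation, and any $2m$ of its coordinates are independent fair bits. Let $\mathsf u$ be the product of $\mathsf u_0$ over the pieces of a cell, and let $\kappa^\circ=(\mathsf u,0,\ldots,0)$. This system is rational and positive, and $\mathsf C^{-1}\kappa^\circ=\kappa^\circ$. At $\tau=1$, the pair $(1/2,\kappa^\circ)$ is a solution.

\emph{A map onto the solutions.} Define $\mathsf L_\ell:\mathcal V^{\otimes\ell}\to\mathbb R^{\mathcal A_\ell}$ by $\mathsf L_\ell\gamma=(\gamma(\Phi_A))_A$. The characters of degree at most $m$ are orthonormal under $\mathsf u$. So the functions $\one[B\subseteq\bm a]$ with $B\subseteq[R]$ and $|B|\le m$ are linearly independent on $\Omega$. Choose signed measures dual to them. Those with $B\neq\emptyset$ lie in $\mathcal V$, and their tensor products show that $\mathsf L_\ell$ is onto when $\tau=1$. In a fixed rational basis of $\mathcal V^{\otimes\ell}$, the right inverse $\mathsf L_\ell^+=\mathsf L_\ell^{\top}(\mathsf L_\ell\mathsf L_\ell^{\top})^{-1}$ therefore exists and is continuous for $\tau$ near $1$. It is rational when $\tau$ is.

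Given $p$ and any system $\gamma$, define a system $\kappa=\Pi_\tau(p,\gamma)$ recursively by
\begin{equation*}
\kappa_\ell=\gamma_\ell-\mathsf L_\ell^+\Big(\pi_\ell^{(\kappa_1,\ldots,\kappa_{\ell-1},\gamma_\ell)}(\Phi_A)-p^{|A|}\Big)_{A\in\mathcal A_\ell}.
\end{equation*}
The measure $\pi_\ell^\kappa$ equals $\kappa_\ell$ plus a function of $\kappa_1,\ldots,\kappa_{\ell-1}$. Hence $(p,\kappa)$ is a solution, and $\kappa=\gamma$ if $(p,\gamma)$ was already a solution. The map $\Pi_\tau$ is continuous in $\tau$. For rational $\tau$, it is a polynomial map with rational coefficients.

\emph{Interpolation.} Positivity is an open condition. So we can fix a dyadic $\tau>1$ for which $\mathsf C^{-1}\Pi_\tau(1/2,\kappa^\circ)$ is positive. Take $\kappa^*$ from Lemma~\ref{lem:signed} and set
\begin{equation*}
\kappa(x)=\Pi_\tau\big(x/2,\ (1-x)\kappa^*+x\kappa^\circ\big).
\end{equation*}
Each weight of $\kappa(x)$ is a polynomial in $x$ with rational coefficients. Its constant term is dyadic, because $\kappa(0)=\kappa^*$. If $D$ is a common denominator of all the coefficients, then $\kappa(x)$ is dyadic for all $x\in D\cdot\Z[1/2]$. This set is dense in $\mathbb R$. Choose $x\in(0,2)$ in it so close to $1$ that $\mathsf C^{-1}\kappa(x)$ is positive, and let $p=x/2$.
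\end{proof}

\subsection{The Hamiltonian}
\label{sec:hamiltonian}

Fix $\tau,p,\kappa$ from Proposition~\ref{prop:solution}. Let $b$ and $\mathsf{Gen}$ be given by Lemma~\ref{lem:realize} for the system $\mathsf C^{-1}\kappa$. Define $\theta=\tau^{-1/2}$, $\beta=\tanh^{-1}\theta$, and $\rho=p/\tau$.

For a large integer $W\ge m$, we use $K=8WR$ sites. They form $8W$ cells, which we group into four consecutive \emph{arcs} of $2W$ cells. Cells and arcs are indexed cyclically. In each arc, the first $W$ cells are \emph{source cells} and the others are \emph{pad cells}. For each cell $g$, choose a matrix $\mathsf B_g\in\F_2^{b\times W}$ with first row $\bm b_g$, so that
\begin{equation}
\label{eq:rank}
\text{any $m^2b$ of the $8Wb$ rows stay linearly independent after any $m$ columns are deleted.}
\end{equation}
Uniformly random matrices fail with probability at most $(8Wb+1)^{m^2b}\,W^m\,2^{m-W}$, which is less than $1$ for large $W$. This is the usual linear construction of limited independence and of resilient functions~\cite{ABI86,CGH85}.

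Write the spins as $x_j=(-1)^{y_j}$ with $\bm y\in\F_2^K$, and let $\bm y_g$ be the restriction of $\bm y$ to cell $g$. Let $v_{g,1},v_{g,2},v_{g,3}$ be the parities of its three segments, and let $\sigma_g$ be their majority. Collect the bits $\sigma_g$ of the source cells and of the pad cells of arc $i$ into vectors $\bm\sigma_i^{\mathsf{src}},\bm\sigma_i^{\mathsf{pad}}\in\F_2^W$. For a cell $g$ in arc $i$, define
\begin{equation*}
\zeta_g=\mathsf B_g\bm\sigma^{\mathsf{src}}_{i-1},\qquad
\bm c_g=\mathsf{Gen}(\zeta_{g-m+1},\ldots,\zeta_g),\qquad
h_g=\langle\bm b_g,\bm\sigma^{\mathsf{pad}}_{i-1}\rangle.
\end{equation*}
Thus $\bm c_g$ depends only on the source bits of arcs $i-1$ and $i-2$. Our Hamiltonian is
\begin{equation}
\label{eq:hamiltonian}
\psi=\beta w,\qquad w=(-1)^{f},\qquad f(\bm y)=\sum_g\big(\langle\bm y_g,\bm c_g\rangle+\sigma_gh_g\big)\in\F_2.
\end{equation}
As in Section~\ref{sec:overview}, an update is a \emph{touch} if flipping the updated site would change $f$.

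\begin{lemma}
\label{lem:touch}
Consider one pass of the scan through a cell $g$ in arc $i$. Its pattern of touches is
\begin{equation}
\label{eq:pattern}
\bm a_g=\bm c_g+H_g\,(e_{g,1}\one_1+e_{g,2}\one_2+e_{g,3}\one_3)\in\Omega,\qquad H_g=h_g+L_g.
\end{equation}
Here $\one_s$ is the indicator vector of segment $s$, and $e_{g,s}$ is the sum of the parities of the other two segments at the time segment $s$ is scanned. The bit $L_g$ is a function of the spins in arcs $i+1$ and $i+2$ and of the source bits of cells other than $g$. In particular, the pattern on a segment is determined when the scan enters that segment.
\end{lemma}

\begin{proof}
Fix the spins outside cell $g$. The summand of $g$ in~\eqref{eq:hamiltonian} is $\langle\bm y_g,\bm c_g\rangle+\sigma_gh_g$, where $\bm c_g$ and $h_g$ are now constants. Any other summand depends on $\bm y_g$ only through $\sigma_g$, and only if it belongs to arc $i+1$ or $i+2$. Let $L_g$ be the total change in these summands when $\sigma_g$ is toggled. If $g$ is a source cell, the change comes from the terms $\langle\bm y_{g'},\bm c_{g'}\rangle$. If $g$ is a pad cell, then by linearity of $h_{g'}$ it is a fixed sum of bits $\sigma_{g'}$ from arc $i+1$. In both cases $L_g$ has the stated form, and
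\begin{equation*}
f=\langle\bm y_g,\bm c_g\rangle+\sigma_gH_g+\text{constant}.
\end{equation*}
Flipping a site of segment $s$ changes $\sigma_g$ exactly when the other two parities disagree. This gives~\eqref{eq:pattern}. The pattern lies in $\Omega$ because $\Omega$ is closed under complementing segments.
\end{proof}

\subsection{Analysis of the Scan}
\label{sec:analysis}

Fix a set $O$ of $m$ \emph{observed} sites. Call a cell \emph{active} if it meets $O$. Number the updates $1,2,\ldots$, so that the segments, cells, and arcs of the time axis are \emph{visits} to the segments, cells, and arcs of $[K]$. From now on $g$ and $i$ index visits.

We generate the scan in a way that separates the observed flips from the control bits. For each segment visit, draw independently a fair bit $V$, a uniform sign $\xi_j$ for each of its updates, and signs $\omega_1,\omega_2,\ldots$ of mean $\theta$. By Lemma~\ref{lem:touch}, the touches of the visit are known when it begins. We then proceed as follows.
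\begin{itemize}
\item The last touch sets $w$ to $\omega_1$, the one before it sets $w$ to $\omega_2$, and so on. The flip sign of a touch is the product of the old and new values of $w$.
\item The segment has at least $m+1$ non-touches. Call the last one outside $O$ \emph{special}. Every other non-touch $j$ has flip sign $\xi_j$.
\item The flip of the special update is chosen so that the new parity of the segment equals $V$.
\end{itemize}
The other flips of the visit do not depend on the special flip, since it changes neither $w$ nor the pattern. Given them, the special flip is uniform. So this procedure has the law of the scan.

\begin{lemma}
\label{lem:exogenous}
The patterns of the visits to active cells after the first sweep are jointly independent of all the variables $\xi$ and $\omega$. On a finite set of such visits whose maximal intervals have lengths $\ell_1,\ldots,\ell_s$, their law is $\pi^\kappa_{\ell_1}\otimes\cdots\otimes\pi^\kappa_{\ell_s}$.
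\end{lemma}

\begin{proof}
Note that each $\ell_r\le m$, since at most $m$ of the $8W$ cells are active. Condition on the initial configuration and on all $\xi$ and $\omega$. We examine the three ingredients of~\eqref{eq:pattern} in turn.

\emph{The bits $e_{g,s}$.} Fix an active cell, and list the bits of its segment visits in time order as $V_1,V_2,\ldots$. At the $r$th segment visit, for $r\ge4$, we have $e=V_{r-1}+V_{r-2}$. These bits are independent and uniform, and different cells use different $V$'s.

\emph{The patterns $\bm c_g$.} Condition also on all the $V$'s of active cells. For a cell visit $g'$ in arc visit $i$, let $\zeta_{g'}$ be $\mathsf B_{g'}$ applied to the source bits produced in arc visit $i-1$. Those bits do not change until arc visit $i+3$. Hence $\bm c_g=\mathsf{Gen}(\zeta_{g-m+1},\ldots,\zeta_g)$ holds with visit indices. In any arc visit $i$, at most $m^2$ of the vectors $\zeta_{g'}$ are read by active visits. Among the source bits of arc visit $i-1$, at most $m$ have been fixed. The others are majorities of fresh fair bits, so they are independent and uniform. By~\eqref{eq:rank}, the vectors that are read are independent and uniform. They are also independent across $i$, since they use disjoint sets of $V$'s. So the active $\bm c_g$ have the law that Lemma~\ref{lem:realize} gives for $\mathsf C^{-1}\kappa$.

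\emph{The bits $H_g$.} Condition also on all the $V$'s of source cells. Reveal the remaining $V$'s, those of inactive pad cells, one arc visit at a time. Suppose they have been revealed through arc visit $i-2$, where $i\ge5$. Then the whole trajectory up to the end of that visit is determined. During arc visit $i$, the arcs $i+1$ and $i+2$ (modulo $4$) still hold the spins they received in visits $i-3$ and $i-2$. By Lemma~\ref{lem:touch}, $L_g$ is therefore determined for every $g$ in arc visit $i$. The bits $H_{g'}$ of earlier arc visits are determined as well. On the other hand, the at most $m$ active bits $h_g$ of arc visit $i$ are linear forms in the pad bits of arc visit $i-1$. By~\eqref{eq:rank}, they are still independent and uniform. So all the active $H_g=h_g+L_g$ are independent and uniform, given everything we conditioned on.

The three ingredients are thus independent. The vector $H_g\cdot(e_{g,1},e_{g,2},e_{g,3})$ is zero if $H_g=0$ and uniform if $H_g=1$. So~\eqref{eq:pattern} applies the channel $\mathsf C$ independently to each $\bm c_g$. This turns the system $\mathsf C^{-1}\kappa$ into $\kappa$.
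\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
Let $A$ be a finite set of updates of observed sites after the first sweep, and condition on the patterns in Lemma~\ref{lem:exogenous}. Each flip sign $F_j$ with $j\in A$ is now either $\xi_j$ or a product of two specified $\omega$'s. Indeed, the value of $w$ at the start of a segment visit is the variable $\omega_1$ of the preceding segment visit, whatever the pattern of that visit was.

If some $j\in A$ is not a touch, the factor $\xi_j$ makes $\prod_{j\in A}F_j$ have mean zero. Otherwise, split $A$ into maximal runs of successive touches. The number of runs is $|A|$ minus the number of links. The product over a run telescopes to a product of two $\omega$'s, and different runs use different $\omega$'s. In both cases the conditional mean is $\theta^{2|A|}\Phi_A(\bm a)$.

Next, split $A$ into parts according to the maximal intervals of cell visits that it meets. Every cell visit contains a touch, so no link joins two parts, and $\Phi_A$ factors over the parts. Each interval is shorter than a sweep, because some cell is inactive. So each part has at most $m$ elements and is a translate of a set in some $\mathcal A_\ell$. Lemma~\ref{lem:exogenous} and~\eqref{eq:solution} now give
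\begin{equation*}
\E\Big[\prod_{j\in A}F_j\Big]=\theta^{2|A|}p^{|A|}=\rho^{|A|}.
\end{equation*}
Hence the observed flip signs after the first sweep are independent with mean $\rho$. By stationarity, this holds for all sweeps.

It remains to treat the initial values. Let $\emptyset\neq S\subseteq O$, and let $\varphi$ be a function of the observed flips in sweeps $1,\ldots,T$. Set $\Gamma_0=\varphi\cdot\prod_{j\in S}X^0_j$, and let $\Gamma_t$ be the same variable shifted by $t$ sweeps. For $t>T$, the product $\Gamma_0\Gamma_t$ is a bounded function of the observed flips. It contains, as an independent factor, the product of the flip signs of $S$ in sweeps $T+1,\ldots,t$. This factor has mean $\rho^{|S|(t-T)}$, so $\E[\Gamma_0\Gamma_t]\to0$. Since the chain is irreducible and aperiodic, we also have $\E[\Gamma_0\Gamma_t]\to\E[\Gamma_0]^2$. Therefore $\E[\Gamma_0]=0$, which shows that $X^0_O$ is uniform and independent of the later observed flips.

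Finally, an isolated site takes independent values in different sweeps. Since these values are uniform, this would force $\rho=0$.
\end{proof}

\section{Statistical Query Lower Bound}

Let $\psi$ be the Hamiltonian of Theorem~\ref{thm:gadget} for a given $m$. Take $n=KN$ sites, indexed by $[K]\times[N]$ and scanned in lexicographic order. The \emph{type} of a site is its first coordinate. Let $\mathcal P=(S_1,\ldots,S_N)$ be a uniformly random ordered partition of the sites into blocks that each contain one site of every type. Define
\begin{equation*}
\psi_{\mathcal P}(\bm x)=\sum_{r=1}^N\psi(\bm x_{S_r}).
\end{equation*}
This is a $(k,d,\alpha,\lambda)$-MRF whose parameters depend only on $m$. Under the scan, the blocks evolve as independent systematic scans of $\psi$.

\begin{theorem}
\label{thm:sq}
Let $C\ge1$ be an integer and let $m=9C+12$. There is $c>0$ with the following property. Consider any algorithm that makes at most $n^C$ statistical queries with tolerance $n^{-C}$ on at most $c\log n$ sweeps, and then outputs a pair of sites. There is a valid oracle for which this pair is an edge of $\psi_{\mathcal P}$ with probability $O_C(1/n)$ over $\mathcal P$ and the coins of the algorithm.
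\end{theorem}

Fix $T\ge1$. Let $\nu$ be the law of the window $(X^0,\ldots,X^T)$ for one copy of $\psi$, viewed as a joint law of $K$ site trajectories. Let $\nu_0$ be the product of its marginals. Both have full support, and $1/B\le\nu/\nu_0\le B$ for some $B\le\exp(O_m(T))$. Write $\E_{\mathcal P}$ for expectation over a window of the scan of $\psi_{\mathcal P}$. Write $\E_0$ for expectation when all $n$ site trajectories are independent, with the same marginals. This second law does not depend on $\mathcal P$.

\begin{lemma}
\label{lem:variance}
For every query $\varphi$ and every $N\ge m^{3/2}$,
\begin{equation*}
\big\|\E_{\mathcal P}[\varphi]-\E_0[\varphi]\big\|_{L^2(\mathcal P)}\le O_m\big(B^mN^{1-m/6}\big).
\end{equation*}
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $\nu_u=(1-u)\nu_0+u\nu$. Let $h(u)$ be the mean of $\varphi$ when the blocks of $\mathcal P$ are independent with law $\nu_u$. Then $h$ is a polynomial, $h(0)=\E_0[\varphi]$, and $h(1)=\E_{\mathcal P}[\varphi]$. Set $\eta=N^{-2/3}$.

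\emph{The interval $[0,1-\eta]$.} For $r\notin J\subseteq[N]$, let $\Delta_{r,J}$ be the integral of $\varphi$ against the product of $\nu-\nu_0$ on block $r$, $\nu$ on the blocks in $J$, and $\nu_0$ on the other blocks. Then $h'(u)=\sum_r\E_J[\Delta_{r,J}]$, where $J$ contains each index other than $r$ independently with probability $u$.

Fix $r$ and $J$, and condition on the blocks $(S_s)_{s\in J}$. Integrating them out of $\varphi$ leaves a function $\bar\varphi$, bounded by $1$, of $M=N-|J|$ sites of each type. Let $\bar\varphi=\sum_U\bar\varphi_U$ be its orthogonal (Hoeffding) decomposition under the product law~\cite[Section 8.3]{OD14}, so that $\sum_U\|\bar\varphi_U\|^2\le1$. By Theorem~\ref{thm:gadget}, the function $\nu/\nu_0-1$ is orthogonal to every function of at most $m$ sites. Its squared norm is at most $B$. Cauchy--Schwarz gives
\begin{equation*}
\Delta_{r,J}^2\le B\sum_{U\subseteq S_r,\ |U|>m}\|\bar\varphi_U\|^2.
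\end{equation*}
The block $S_r$ consists of an independent uniform choice among the $M$ remaining sites of each type. So it contains a given $U$ with probability at most $M^{-|U|}$, and $\Delta_{r,J}^2$ has mean at most $BM^{-m-1}$.

Now $M-1$ is binomial with parameters $N-1$ and $1-u$. Therefore
\begin{equation*}
\E[M^{-m-1}]\le(m+1)!\,\E\bigg[\frac1{M(M+1)\cdots(M+m)}\bigg]\le\frac{(m+1)!}{(N(1-u))^{m+1}}.
\end{equation*}
For $u\le1-\eta$, we obtain $\|h'(u)\|_{L^2(\mathcal P)}\le O_m(B^{1/2}N^{1-(m+1)/6})$. Integrating shows that $\|h(u)-h(0)\|_{L^2(\mathcal P)}$ obeys the same bound.

\emph{Extrapolation to $u=1$.} For any $u\in[0,1]$, the function $g=(\nu-\nu_0)/\nu_u$ has mean zero under $\nu_u$ and satisfies $|g|\le B$. Let $g_r$ denote $g$ evaluated on block $r$. The products $\prod_{r\in J}g_r$ are orthogonal, so for every $\mathcal P$,
\begin{equation*}
|h^{(m)}(u)|=m!\,\bigg|\E_{\nu_u^{\otimes N}}\Big[\varphi\sum_{|J|=m}\prod_{r\in J}g_r\Big]\bigg|\le m!\binom Nm^{1/2}B^m.
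\end{equation*}
Since $m\eta\le1$, the $m$th finite difference of $h$ with step $\eta$ satisfies
\begin{equation*}
\bigg|\sum_{s=0}^m(-1)^s\binom ms\big(h(1-s\eta)-h(0)\big)\bigg|\le\eta^m\sup_{[0,1]}|h^{(m)}|=O_m\big(B^mN^{-m/6}\big).
\end{equation*}
The terms with $s\ge1$ were bounded above. The term with $s=0$ is $h(1)-h(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Choose $c$ so that $B^{2m}\le n$ whenever $T\le c\log n$. Let the oracle answer $\E_0[\varphi]$ when this is within the tolerance, and $\E_{\mathcal P}[\varphi]$ otherwise. Fix the coins of the algorithm, and run it with the answers $\E_0[\varphi]$. This determines at most $n^C$ queries and an output pair, none of which depends on $\mathcal P$. By Lemma~\ref{lem:variance} and Markov's inequality, the probability that the real oracle answers one of these queries differently is at most
\begin{equation*}
n^{C}\cdot n^{2C}\cdot O_m\big(B^{2m}N^{2-m/3}\big)=O_C(1/n).
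\end{equation*}
A fixed pair of sites lies in a common block with probability at most $1/N$.
\end{proof}

\begin{remark}
The obstacle is computational. By Fact~\ref{fact:bias}, each configuration of any $2d$ other sites occurs at a constant fraction of the updates of a site $i$. So an exhaustive search over neighborhoods, as in~\cite{BMS13}, recovers $G$ from $O(\log n)$ sweeps in time $n^{O(d)}$.
\end{remark}

\section{Efficient Structure Learning at High Temperature}
\label{sec:high}

In this section we assume that $\lambda\le c/d^2$ for a small absolute constant $c>0$. All constants hidden by $O(\cdot)$ are absolute. Section~\ref{sec:stat} analyzes a statistic in the stationary scan. Section~\ref{sec:alg} estimates it from one trajectory and gives the algorithm.

\subsection{Residual Statistics}
\label{sec:stat}

Let $H$ be a subgraph of $G$, and let $C_i\subseteq\N(i)$ be the neighborhood of $i$ in $H$. We measure what remains unknown at $i$ by
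\begin{equation*}
\varphi_i=\sum_{S\ni i,\ S\not\subseteq C_i\cup\{i\}}\widehat\psi(S)\bm x^S,\qquad\varepsilon_i=\|\varphi_i\|_2.
\end{equation*}
Let $M_i=\tanh(\partial_i\psi)$ be the conditional mean of $X_i$ given all other spins. Let $\overline M_i(\bm x)=\E_\mu[X_i\mid X_{C_i}=\bm x_{C_i}]$, and let $r_i=M_i-\overline M_i$.

\begin{lemma}
\label{lem:residual}
$\|x_ir_i-\varphi_i\|_2\le O(d\lambda)\,\varepsilon_i$.
\end{lemma}

\begin{proof}
Write $\partial_i\psi=g+h$, where $g$ depends only on $\bm x_{C_i}$ and $h=x_i\varphi_i$. Both $g$ and $g+h$ take values in $[-\lambda,\lambda]$, where $|\tanh'-1|\le\lambda^2$. So $M_i=\tanh g+h+e$ with $|e|\le\lambda^2|h|$, and
\begin{equation*}
r_i=h+e-\E_\mu[h+e\mid\bm x_{C_i}].
\end{equation*}
Under the uniform distribution, $h$ has conditional mean zero given $\bm x_{C_i}$. By Fact~\ref{fact:bias}, the conditional law of $X_{\N(i)\setminus C_i}$ under $\mu$ has density $1\pm O(d\lambda)$. Hence the last term is at most $O(d\lambda)$ times the uniform conditional mean of $|h|$ in absolute value. Taking norms proves the lemma.
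\end{proof}

Fix $i\neq j$. Consider an update of $i$ and the next update of $j$, and let $I_{ij}$ be the set of sites updated strictly between them. Let $Y$ be the configuration just after the update of $i$, and let $X_i^-$ be the value that this update erased. Let $Y'$ be the configuration just before the update of $j$, and let $X_j^+$ be the value that this update writes. Define
\begin{equation}
\label{eq:Z}
Z_{ij}=\big(X_i^--\overline M_i(Y)\big)Y_i\cdot\Gamma\cdot Y'_j\big(X_j^+-\overline M_j(Y')\big),\qquad\Gamma=\prod_{l\in C_i\cap I_{ij}}(1+Y_lY'_l).
\end{equation}
The factor $\Gamma$ vanishes unless the known neighbors of $i$ keep their values between the two updates.

\begin{proposition}
\label{prop:stat}
Suppose that $i$ and $j$ are not adjacent in $H$. In the stationary scan,
\begin{equation*}
|\E[Z_{ij}]-w_{ij}|\le O(d\lambda)\,\varepsilon_i\varepsilon_j,\qquad\text{where}\quad w_{ij}=\sum_{S\ni i,j,\ S\cap I_{ij}\subseteq C_i}\widehat\psi(S)^2.
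\end{equation*}
Moreover, $w_{ij}=0$ if $i\not\sim j$, and $\sum_{j\in\N(i)\setminus C_i}w_{ij}=\varepsilon_i^2$.
\end{proposition}

\begin{proof}
Given all earlier updates, $X_j^+$ has mean $M_j(Y')$. The configuration before the update of $i$ has law $\mu$, and the future depends on it only through the spins other than $i$. So, given $Y$ and $Y'$, the erased value $X_i^-$ has mean $M_i(Y)$. With $a=x_ir_i$ and $a'=x_jr_j$, we obtain the exact identity
\begin{equation*}
\E[Z_{ij}]=\E[a(Y)\,\Gamma\,a'(Y')].
\end{equation*}

The right side involves the outcomes of at most $4d+4$ updates. Let $\E_{\mathsf u}$ denote expectation when these outcomes are replaced by independent uniform signs. Under $\E_{\mathsf u}$, the weight $\Gamma$ is a probability density. With this weight, $Y$ and $Y'$ are each uniform, are independent on $D=I_{ij}\setminus C_i$, and agree elsewhere. By Fact~\ref{fact:bias} and Cauchy--Schwarz, replacing $\E$ by $\E_{\mathsf u}$ costs at most
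\begin{equation*}
O(d\lambda)\,\E_{\mathsf u}\big[\Gamma\,|a(Y)|\,|a'(Y')|\big]\le O(d\lambda)\|a\|_2\|a'\|_2.
\end{equation*}
Also, $\E_{\mathsf u}[a(Y)\Gamma a'(Y')]=\sum_{S\cap D=\emptyset}\widehat a(S)\widehat{a'}(S)$. By Lemma~\ref{lem:residual}, we may replace $a$ and $a'$ by $\varphi_i$ and $\varphi_j$, for a total error of $O(d\lambda)\varepsilon_i\varepsilon_j$. Since $i$ and $j$ are not adjacent in $H$, we have $\widehat\varphi_i(S)\widehat\varphi_j(S)=\widehat\psi(S)^2\one[i,j\in S]$. This proves the estimate.

If $i\not\sim j$, no monomial contains both sites. Finally, each monomial $S$ of $\varphi_i$ is counted in exactly one $w_{ij}$ with $j\notin C_i$, namely for the first site $j$ of $S\setminus C_i$ that the scan reaches after $i$.
\end{proof}

\subsection{Final Algorithm and Guarantees}
\label{sec:alg}

The mean of~\eqref{eq:Z} is determined by the law of the sites $C_i\cup C_j\cup\{i,j\}$ in three consecutive configurations $X^{t-1},X^t,X^{t+1}$. Let $\widehat Z_{ij}$ be the estimate obtained by using the empirical law over $1\le t<T$, both for the mean and for the functions $\overline M_i$ and $\overline M_j$.

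\begin{algorithm}[H]
\caption{$H=$ LearnFromScan$(d,\alpha,\lambda;X^0,\ldots,X^T)$}
\label{alg:scan}
Let $H$ be the empty graph, and let $\varepsilon=\lambda$.\\
\While{$\varepsilon\ge\alpha$}{
\For{$d$ rounds}{
Compute $\widehat Z_{ij}$ for all ordered pairs $i\neq j$ that are not adjacent in $H$.\\
Add to $H$ all pairs with $\widehat Z_{ij}\ge\varepsilon^2/(8d)$. Abort if some degree exceeds $d$.}
Replace $\varepsilon$ by $\varepsilon/2$.}
\end{algorithm}

\begin{theorem}
\label{thm:high}
There is an absolute constant $c>0$ such that the following holds for every $(k,d,\alpha,\lambda)$-MRF with $\lambda\le c/d^2$. Given $T=2^{O(d)}\alpha^{-4}\log(n/\delta)$ sweeps of the systematic scan from any initial configuration, Algorithm~\ref{alg:scan} returns $G$ with probability at least $1-\delta$. Its runtime is $2^{O(d)}\log(2/\alpha)\,Tn^2$.
\end{theorem}

\begin{proof}
\emph{Accuracy.} Run the scan from two different configurations, and couple each pair of updates optimally. An update of $i$ disagrees with probability at most $\lambda$ times the probability that some neighbor of $i$ disagrees. Since $d\lambda\le1/2$, induction shows that after $t$ sweeps each site disagrees with probability at most $2^{-t}$.

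Fix $i$ and $j$, and fix values for the sites $\N[i]\cup\N[j]$ in three consecutive configurations. Count the times $t<T$ at which these values occur. By the coupling, the mean of this count is within $O(d)$ of its stationary mean. Also, its Doob martingale, revealed one sweep at a time, has increments $O(d)$. Apply the Azuma--Hoeffding inequality and a union bound over the $2^{O(d)}n^2$ counts. With probability $1-\delta$, every one of these empirical laws is within $2^{-c'd}\alpha^2$ of the stationary law in total variation, where $c'$ is any constant we choose.

We have $|Z_{ij}|\le2^{d+2}$, and the events conditioned on in $\overline M_i$ have probability at least $2^{-d-1}$. So for large enough $c'$, we have
\begin{equation*}
|\widehat Z_{ij}-\E[Z_{ij}]|\le\alpha^2/(32d)
\end{equation*}
for all pairs and all subgraphs $H\subseteq G$ simultaneously. We assume this from now on.

\emph{Correctness.} We show that $H\subseteq G$ and $\max_i\varepsilon_i\le\varepsilon$ hold throughout. They hold initially because $\varepsilon_i\le\lambda$. Suppose they hold at the start of a round. If $c$ is small enough, the error in Proposition~\ref{prop:stat} is at most $\varepsilon^2/(32d)$. Hence $|\widehat Z_{ij}-w_{ij}|\le\varepsilon^2/(16d)$, and no non-edge is added. If $\varepsilon_i>\varepsilon/2$, then some $j\in\N(i)\setminus C_i$ has $w_{ij}>\varepsilon^2/(4d)$, so $i$ gains a neighbor.

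Adding edges never increases $\varepsilon_i$. If $\varepsilon_i>\varepsilon/2$ held after $d$ rounds, then $i$ would have gained $d$ neighbors, which forces $\varepsilon_i=0$. So the invariant survives the halving of $\varepsilon$. At the end, every $\varepsilon_i$ is less than $\alpha$. By Assumption~\ref{ass:mrf}, no edge is missing.

There are $O(d\log(2/\alpha))$ rounds, and each takes time $2^{O(d)}Tn^2$.
\end{proof}

\section{Conclusion}

Observing the Gibbs sampler does not by itself make higher-order MRFs easy to learn. At high temperature the systematic scan is enough for a nearly quadratic algorithm. With strong interactions, a field can be tuned to the order of the scan so that any prescribed number of sites appear independent forever. Reshuffling the order in each sweep rules this out.

Three questions remain open. The first is whether the exponent for the scan is linear in $k$. Our construction loses at least exponentially in Lemma~\ref{lem:signed}, which we need in order to obtain dyadic probabilities. The second is whether Theorem~\ref{thm:sq} can be extended to all algorithms by a reduction from noisy parity. The third is where the easy regime ends, and in particular whether a small constant width, independent of $d$, is enough.

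\appendix

\section{Learning from Reshuffled Sweeps}

In the \emph{reshuffled scan}, each sweep updates every site once, in an independent uniformly random order that the learner observes. The pattern $iijii$ is still impossible. However, two sites can update twice each in quick succession across the boundary between sweeps. We use these four updates to form a square, in the spirit of the statistic of~\cite{GMM25a} and the flip cycles of~\cite{GMM25b}.

\begin{theorem}
\label{thm:shuffle}
The graph of a $(k,d,\alpha,\lambda)$-MRF can be recovered with probability $1-\delta$ from $T=O_{d,\alpha,\lambda}(\log(n/\delta))$ sweeps of the reshuffled scan, started from any configuration, in time $O(Tn^2)$.
\end{theorem}

\begin{proof}
Let $q=e^{-2\lambda}/2$, $\gamma=\alpha^2q^{d+4}\le1$, and $L=\gamma/(32d)$. We may assume that sweep $t$ is ordered by independent uniform clocks $U^t_l\in[0,1]$, since the learner can sample such clocks given the order. Fix $i\neq j$, and condition on the history before sweep $t$. Define
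\begin{align*}
\mathcal E_1&=\{1-L<U_j^t<U_i^t\}\cap\{U_i^{t+1}<U_j^{t+1}<L\},\\
\mathcal E_2&=\{1-L<U_j^t<U_i^t\}\cap\{U_j^{t+1}<U_i^{t+1}<L\}.
\end{align*}
Each event has probability $L^4/4$. The two sites update in the order $jiij$ on $\mathcal E_1$ and $jiji$ on $\mathcal E_2$. Record the four outcomes as a word in the letters $\mathsf s$ (stay) and $\mathsf f$ (flip), and let
\begin{equation*}
Z=\frac4{L^4}\Big(\one[\mathcal E_1,\mathsf{sssf}]-2\cdot\one[\mathcal E_2,\mathsf{ssfs}]+\one[\mathcal E_1,\mathsf{fssf}]\Big).
\end{equation*}

Let $\mathcal B$ be the event that no site $l\in(\N(i)\cup\N(j))\setminus\{i,j\}$ has $U^t_l>1-L$ or $U_l^{t+1}<L$. It is independent of the clocks of $i$ and $j$, and it fails with probability at most $4dL=\gamma/8$. Given $\mathcal B^c$, the mean of $Z$ lies in $[-2,1]$.

Let $Y$ be the configuration at clock time $1-L$ of sweep $t$. It has the same law given $\mathcal B\cap\mathcal E_1$ as given $\mathcal B\cap\mathcal E_2$. Let $\phi$ be the probability that an update of $j$ at $Y$ flips it. Let $s_0$ be the probability that an update of $i$ at $Y$ keeps its value, and let $s_1$ be the same probability after $j$ has been flipped. If $j$ has flipped and $i$ has not, then $j$ flips back with probability $1-\phi$. So on $\mathcal B$, the three words have conditional probabilities $(1-\phi)s_0^2\phi$, $(1-\phi)s_0\phi s_1$, and $\phi s_1^2(1-\phi)$. Hence
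\begin{equation*}
\E[Z\mid\mathcal B]=\E\big[\phi(1-\phi)(s_0-s_1)^2\mid\mathcal B\cap\mathcal E_1\big].
\end{equation*}

If $i\not\sim j$, then $s_0=s_1$, so $\E[Z]\le\gamma/8$. If $i\sim j$, then $\partial_i\partial_j\psi$ has a coefficient of size at least $\alpha$, so $|\partial_i\partial_j\psi|\ge\alpha$ at some configuration of $\N(i)\setminus\{j\}$. On $\mathcal B$, all these sites have been updated in sweep $t$ before time $1-L$. By Fact~\ref{fact:bias}, $Y$ agrees with this configuration with probability at least $q^d$. In that case $|s_0-s_1|\ge\alpha/\cosh^2\lambda\ge\alpha q$. Since $\phi(1-\phi)\ge q^2$, we get $\E[Z\mid\mathcal B]\ge\gamma$, and so $\E[Z]\ge(1-\gamma/8)\gamma-\gamma/4\ge5\gamma/8$.

Average $Z$ over disjoint pairs of consecutive sweeps, and declare an edge if the average exceeds $3\gamma/8$. Both bounds hold given the past. By the Azuma--Hoeffding inequality and a union bound, $O(L^{-8}\gamma^{-2}\log(n/\delta))$ sweeps suffice for all pairs.
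\end{proof}

\end{document}
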